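\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\numberwithin{equation}{section}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\ord}{ord}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\begin{document}
\title[Multivalued contractions without the endpoint condition]
{Hardness of approximating fixed points of multivalued contractions
without the endpoint condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Shrinking methods for a multivalued mapping $T$ rely on the endpoint
condition or on quasi-nonexpansiveness of the best approximation operator
$P_T$. Under either hypothesis, $O(\log(1/\eps))$ evaluations give an
$\eps$-fixed point in a Euclidean space of fixed dimension. We prove that
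without them every method is exponentially slower. For contractions of a
Euclidean square whose values have at most $19$ points, every randomized
method needs $\Omega(\eps^{-1/2})$ evaluations, and the corresponding search
problem is PLS-complete. In $\R^3$ with the maximum norm, the deterministic
complexity is exactly of order $1/\eps$. Thus Halpern's iteration is optimal
for multivalued nonexpansive mappings already in a three-dimensional Banach
space.
\end{abstract}
\maketitle

\noindent{\bf Key words}: multivalued contraction, endpoint condition,
shrinking projection method, Halpern iteration, query complexity,
PLS-completeness.\\
\noindent{\bf 2020 Mathematics Subject Classification}: 47H10, 47H09, 47H04,
68Q17.

\section{Introduction}

Let $C$ be a closed convex subset of a real Banach space, and let $K(C)$ be
the family of its nonempty compact subsets, with the Hausdorff metric
$$H(A,B)=\max\Big\{\max_{x\in A}\dist(x,B),\ \max_{y\in B}\dist(y,A)\Big\}.$$
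For $T:C\to K(C)$ we write
$$F(T)=\{x:x\in Tx\},\qquad P_Tx=\{y\in Tx:\|x-y\|=\dist(x,Tx)\}.$$

\begin{defn}
A mapping $T:C\to K(C)$ is
\begin{enumerate}
\item[(i)] a \emph{$q$-contraction}, where $0\le q<1$, if
$H(Tx,Ty)\le q\|x-y\|$ for all $x,y\in C$, and \emph{nonexpansive} if this
holds with $q=1$;
\item[(ii)] \emph{quasi-nonexpansive} if it has a fixed point and
$H(Tx,Tp)\le\|x-p\|$ whenever $x\in C$ and $p\in F(T)$.
\end{enumerate}
It satisfies the \emph{endpoint condition} if $Tp=\{p\}$ for all $p\in F(T)$.
An \emph{$\eps$-fixed point} is a point $x\in C$ with $\dist(x,Tx)\le\eps$.
\end{defn}

The existence theorems of Nadler \cite{nadler} and Lim \cite{lim} do not
involve the endpoint condition, but much of the approximation theory does;
see \cite{sb,pan}. Jung \cite{jung} asked whether it could be omitted from
his convergence theorem. Shahzad and Zegeye \cite{sz1,sz2} replaced it by a
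hypothesis on $P_T$. Eslamian \cite{esl} treated the shrinking projection
method of \cite{ttk} under both kinds of hypothesis. For one mapping and no
equilibrium constraint, his Hilbert space result reads as follows.

\begin{thm}[{\cite[Theorem 4.1]{esl}}]\label{t:esl}
Let $C$ be a nonempty closed convex subset of a Hilbert space and let
$T:C\to K(C)$. Suppose that $P_T$ is quasi-nonexpansive, and that $v_n\to v$
and $\dist(v_n,Tv_n)\to0$ imply $v\in Tv$. Starting from $x_0\in C_0=C$, put
$$\begin{cases}
u_n=a_nx_n+(1-a_n)y_n,\qquad y_n\in P_Tx_n,\\
C_{n+1}=\{z\in C_n:\|z-u_n\|\le\|z-x_n\|\},\\
x_{n+1}=P_{C_{n+1}}x_0,
\end{cases}$$
where $a_n\in(0,1)$ and $\liminf_n a_n(1-a_n)>0$. Then $x_n\to P_{F(T)}x_0$.
\end{thm}

The hypothesis on $P_T$ allows a half-space to be discarded after each
evaluation. For single-valued mappings, such cuts give algorithms which find
an $\eps$-fixed point with $O(d\log(1/\eps))$ evaluations in $d$-dimensional
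Euclidean space and run in polynomial time, however close $q$ is to $1$
\cite{stw,hks}. Logarithmic bounds on the number of evaluations are also known
for the maximum norm \cite{cly} and for contractions in all $\ell_p$-norms
\cite{hlsw}. One may therefore hope that better cuts, or an entirely different
scheme, would do the same for all multivalued contractions. To address every
scheme at once we use the following model.

\begin{defn}
A \emph{deterministic method with $Q$ evaluations} chooses at most $Q$ points
$x\in C$ one after another, receives the whole set $Tx$ for each, and then
outputs a point of $C$. Its choices may depend arbitrarily on $C$, $q$, $\eps$
and the earlier answers. A \emph{randomized} method is a probability
distribution on such methods.
\end{defn}

In this paper we show that this hope fails in the Euclidean plane, even when
the values of $T$ have a bounded number of points. Every randomized method
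needs $\Omega(\eps^{-1/2})$ evaluations (Theorem \ref{t:plane}). If $T$ is
given by a circuit, the problem is complete for the class PLS of local search
problems \cite{jpy} (Theorem \ref{t:pls}). In $\R^3$ with the maximum norm, the
optimal number of evaluations is $\Theta(1/\eps)$ for deterministic methods,
and randomization saves at most a factor $\log^2(1/\eps)$ (Theorem
\ref{t:max}). Section 4 gives the contrasting upper bounds.

Banach's theorem is CLS-complete when the metric is part of the input
\cite{dtz}. The complexity of Nadler's theorem was recently studied by
Vlatakis-Gkaragkounis and Xiong \cite{vx}, in a formulation where the values
are described by a projection circuit and the metric is again supplied with
the instance. In our results both the norm and the dimension are fixed. The
known optimality of Halpern's iteration for single-valued mappings \cite{pr}
requires the dimension to grow with $1/\eps$.

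The idea of hiding a solution at the end of a long path comes from lower
bounds for Brouwer fixed points \cite{hpv} and stationary points
\cite{vav,bm}. The use of unpredictable random paths \cite{bpp} follows
\cite{bm}. A single contraction cannot hide a path, since its value at any
point gives a cut. We take $Tx$ to be the set of values of several
contractions, called branches. On either side of its hidden path, a branch
coincides with other branches that are present on both sides, so the set $Tx$
does not tell on which side $x$ lies. These other branches have fixed points
too, which must in turn be hidden. The main step is to find a finite system of
branches that all conceal one another.

\section{Preliminaries}

We write $\sat z=\max\{-1,\min\{1,z\}\}$. If $f_1,\dots,f_k:C\to C$ are
$q$-contractions, then so is $x\mapsto\{f_1(x),\dots,f_k(x)\}$. A locally
Lipschitz mapping on $\R^d$, or on a box, is $q$-Lipschitz if its derivative
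has norm at most $q$ almost everywhere.

\begin{lem}\label{l:glue}
Let $f,g$ be mappings of a normed space $\R^d$ into itself, and let
$Z_1,\dots,Z_k$ be disjoint closed boxes. Suppose that $g$ and all $f|_{Z_i}$
are $q$-Lipschitz, and that $f=g$ outside the interiors of the boxes. Then $f$
is $q$-Lipschitz.
\end{lem}
\begin{proof}
Divide a segment at the points where it enters or leaves a box, and add the
estimates for the pieces.
\end{proof}

\begin{lem}[\cite{mcs}]\label{l:mcs}
A $q$-Lipschitz mapping from a subset of a metric space into
$(\R^d,\|\cdot\|_\infty)$ has a $q$-Lipschitz extension to the whole space.
\end{lem}

\begin{lem}[\cite{gru}]\label{l:gru}
A half-space whose boundary passes through the centroid of a convex body in
$\R^d$ contains at most the fraction $1-1/e$ of its volume.
\end{lem}

\begin{lem}[\cite{mor}; see also \cite{fghs}]\label{l:iter}
The following problem is PLS-complete. Given a Boolean circuit computing
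$M:\{1,\dots,2^m\}\to\{1,\dots,2^m\}$ with $M(1)>1$, find $a$ such that either
$M(a)<a$, or $M(a)>a$ and $M(M(a))=M(a)$.
\end{lem}

The next lemma is the estimate of Sabach and Shtern \cite{ss} for Halpern's
iteration \cite{hal}, combined with Nadler's selection rule.

\begin{lem}\label{l:hal}
Let $C$ have diameter $\Delta<\infty$ and let $T:C\to K(C)$ be nonexpansive.
Take $x_0\in C$ and $y_0\in Tx_0$. Put
$x_{n+1}=\frac{2}{n+3}x_0+\frac{n+1}{n+3}y_n$, and let $y_{n+1}$ be a point of
$Tx_{n+1}$ nearest to $y_n$. Then $\dist(x_n,Tx_n)\le4\Delta/(n+3)$.
\end{lem}
\begin{proof}
For $n\ge1$ we have $\|y_n-y_{n-1}\|\le\|x_n-x_{n-1}\|$ and
$$x_{n+1}-x_n=\frac{n+1}{n+3}(y_n-y_{n-1})
+\frac{2}{(n+2)(n+3)}(y_{n-1}-x_0).$$
By induction, $\|x_{n+1}-x_n\|\le2\Delta/(n+3)$. Also
$\|x_{n+1}-y_n\|\le2\Delta/(n+3)$.
\end{proof}

Our lower bounds reduce to a guessing game. Fix an integer $b\ge2$ and
positive integers $d_1,\dots,d_N$. The secret is a sequence
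$\xi\in\{0,\dots,b-1\}^N$, with partial sums $S_k=\sum_{l\le k}\xi_ld_l$. A
\emph{guess} is a pair of integers $(k,z)$ with $1\le k\le N$. If $S_k\ne z$,
the player is told only that the guess has failed. If $S_k=z$, the guess
succeeds and $\xi_1,\dots,\xi_k$ are disclosed. The player \emph{wins} by
making a successful guess with $k=N$. Let $\ord k$ be the exponent of the
largest power of $2$ dividing $k$.

\begin{lem}\label{l:game}
\textup{(i)} Let $b=2$ and $d_k=1$ for all $k$. A deterministic strategy which
always wins makes at least $N$ guesses for some $\xi$.

\textup{(ii)} Let $N=2^m-1$ and $d_k=b^{\ord k}$, and let $\xi$ be uniformly
distributed. If a randomized strategy makes at most $Q$ guesses and wins with
probability at least $1/2$, then
$$N\le(8+4\Sigma)Q,\qquad\text{where }\ \Sigma=\sum_{a=0}^{m-1}(2/b)^a.$$
\end{lem}
\begin{proof}
(i) Declare a guess to have failed whenever this is consistent with the
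earlier answers. Otherwise disclose any consistent initial segment. Let $K$ be
the length of the longest segment disclosed so far. We claim that all
sequences avoiding the failed guesses have the same sum $S_K$.

This holds for $K=0$ and is preserved by further failures. Suppose that
$(k,z)$ succeeds, with $k>K$. Take any sequence avoiding the failed guesses
and replace its first $K$ terms by the disclosed ones. The sums $S_n$,
$n\ge K$, do not change, and the new sequence is consistent with all earlier
answers. Hence $S_k=z$, which proves the claim.

At the moment of winning, let $R_k$ be the set of sums $S_k$ of those segments
$(\xi_1,\dots,\xi_k)$ which avoid the failed guesses of index at most $k$. Let
$o_k$ be the number of failed guesses of index $k$. All $R_k$ are nonempty, so
$$|R_k|\ge|R_{k-1}+\{0,1\}|-o_k\ge|R_{k-1}|+1-o_k.$$
Since $|R_0|=1$ and, by the claim, $|R_N|=1$, we get $\sum o_k\ge N$.

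(ii) By averaging we may assume that the strategy is deterministic. Put
$\pi(n)=b^{-\lfloor\log_2n\rfloor}$. Then $n\pi(n)\le2$ and
$\sum_{n=1}^N\pi(n)=\Sigma$. On any $2^a$ consecutive positive integers,
$\ord$ takes each of the values $0,\dots,a-1$. Choose one index for each of
these values. The corresponding terms $\xi_ld_l$ have a sum that is uniformly
distributed on $b^a$ integers. Conditioning on the other terms gives
\begin{equation}\label{e:anti}
\Pr(S_{K+n}=z\mid\xi_1,\dots,\xi_K)\le\pi(n).
\end{equation}

Consider an observer who sees all the answers and knows $\xi_1,\dots,\xi_K$,
where initially $K=0$. A successful guess with $k>K$ raises $K$ to $k$. Put
$$\Lambda(K)=\sum\pi(k-K),$$
the sum being over the failed guesses $(k,z)$ so far with $k>K$. Before each
guess, and for as long as $\Lambda(K)>1/2$, show the observer $\xi_{K+1}$ for
free and increase $K$ by one.

Given the observer's information just before a guess, the remaining terms of
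$\xi$ have the uniform distribution conditioned on the failure of the guesses
counted in $\Lambda(K)$. By \eqref{e:anti}, this condition has probability at
least $1/2$. Hence a guess of index $K+n$ succeeds with conditional probability
at most $2\pi(n)$, and increases $K$ by at most $2n\pi(n)\le4$ in expectation.

If $\Lambda$ is computed from the final list of failures, then
$\sum_{K=0}^{N-1}\Lambda(K)\le\Sigma Q$. So there are at most $2\Sigma Q$ free
steps. The final value of $K$ therefore has expectation at most
$(4+2\Sigma)Q$. It equals $N$ with probability at least $1/2$.
\end{proof}

We next encode $\xi$ by a curve. Throughout, $r=10^{-2}$. Let $\beta(z)$ equal
$0$, $2z^2$, $1-2(1-z)^2$ and $1$ on $(-\infty,0]$, $[0,\frac12]$,
$[\frac12,1]$ and $[1,\infty)$, respectively. For $I=[a,a+L]$ put
$\beta_I(t)=\beta((t-a)/L)$. Then $\beta_I'$ vanishes outside the interior of
$I$, is bounded by $2/L$, and is $4/L^2$-Lipschitz. Given $w>0$ and adjacent
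intervals $I_1,\dots,I_N\subset[-r,-r/2]$, listed from left to right and
starting at $-r$, put
\begin{equation}\label{e:curve}
\gamma_\xi(t)=2w\sum_{k=1}^N\xi_kd_k\,\beta_{I_k}(-|t|).
\end{equation}

\begin{lem}\label{l:sim}
Given $|t|\le r$ and $\ell\in\R$, at most $b$ guesses suffice to decide
whether $|\ell-\gamma_\xi(t)|<w$ and, if so, to determine $\gamma_\xi(t)$ and
$\gamma_\xi'(t)$. If the inequality holds and $|t|<r/2$, one of these guesses
wins.
\end{lem}
\begin{proof}
Choose $k$ with $-|t|\in I_k$. If there is none, as happens for $|t|<r/2$,
take $k=N$. Then
$$\gamma_\xi(t)=2w\big(S_k-\xi_kd_k(1-\beta_{I_k}(-|t|))\big).$$
For each of the $b$ possible values of $\xi_k$, at most one integer value of
$S_k$ is compatible with the inequality. Guess these values. If all the
guesses fail, the inequality is false. Otherwise we learn
$\xi_1,\dots,\xi_k$, which determine $\gamma_\xi(t)$ and $\gamma_\xi'(t)$.
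\end{proof}

\section{Main Results}

Until Theorem \ref{t:max}, $C=[-3,3]^2$ carries the Euclidean norm, $P_C$ is
the metric projection, and
$$\mu=10^{-2},\qquad\kappa=10^{-3},\qquad0<w\le10^{-3},\qquad\eta=w/5.$$
A \emph{site} $i=(p_i,\nu_i)$ is one of the eight pairs
$$(\pm e_1,e_1),\quad(\pm e_2,e_2),\quad(\pm2e_1,2e_2),\quad(\pm2e_2,2e_1).$$
Let $\tau_i\in\{e_1,e_2\}$ be orthogonal to $\nu_i$, and put
\begin{gather*}
t_i(x)=\langle\tau_i,x-p_i\rangle,\qquad\ell_i(x)=\langle\nu_i,x-p_i\rangle,\\
Z_i=\{x:|t_i(x)|\le r,\ |\ell_i(x)|\le r\}.
\end{gather*}
These eight rectangles are disjoint, and $\|x-p_i\|\le\sqrt2\,r$ on $Z_i$.

\begin{defn}
Let $\Gamma$ and $\Theta$ be nonempty finite sets of real functions on $\R$
which vanish for $|t|\ge r$. The pair $(\Gamma,\Theta)$ is \emph{admissible}
if
\begin{enumerate}
\item[(i)] each $\gamma\in\Gamma$ is even and has a $\kappa$-Lipschitz
derivative, and each $\theta\in\Theta$ is $\kappa$-Lipschitz;
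\item[(ii)] for all $\gamma\in\Gamma$ and $t\in\R$, the number $\gamma'(t)$
belongs to $\Theta(t)=\{\theta(t):\theta\in\Theta\}$.
\end{enumerate}
For such a pair we put
$$V(t,\ell)=\{(\gamma(t),\gamma'(t)):\gamma\in\Gamma,\ |\ell-\gamma(t)|<w\}.$$
\end{defn}

\begin{lem}\label{l:main}
To each admissible pair one can assign a $(1-w/1000)$-contraction
$T:C\to K(C)$ with the following properties.
\begin{enumerate}
\item[(a)] Outside $\bigcup_iZ_i$, the set $Tx$ has at most $16$ points and
depends only on $x$ and $w$.
\item[(b)] Let $x\in Z_i$, $t=t_i(x)$ and $\ell=\ell_i(x)$. Then $Tx$ has at
most $12+2|\Theta|+|V(t,\ell)|$ points and depends only on $x$, $w$,
$\Theta(t)$ and $V(t,\ell)$.
\item[(c)] If $\dist(x,Tx)\le10^{-6}w$, then for some site $j$ we have
$x\in Z_j$, $|t_j(x)|\le r/10$ and $V(t_j(x),\ell_j(x))\ne\emptyset$.
\end{enumerate}
If the data listed in \textup{(a)} or \textup{(b)} are rational, then $Tx$ is
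rational and can be computed from them in polynomial time.
\end{lem}
\begin{proof}
\emph{Step 1: successors.} To each site $i$ and sign $s=\pm1$ we assign a
successor site $j=j(i,s)$ such that
\begin{equation}\label{e:succ}
-s\ell_i(p_j)-|\ell_j(p_i)|\ge1,\qquad\|p_i-p_j\|\le3,\qquad
\|\nu_i\|+\|\nu_j\|=3.
\end{equation}
Let $\{l,l'\}=\{1,2\}$ and $\sigma=\pm1$. If $i=(\sigma e_l,e_l)$, take
$j=(-2se_l,2e_{l'})$. Then $-s\ell_i(p_j)=2+s\sigma$ and $\ell_j(p_i)=0$. If
$i=(2\sigma e_l,2e_{l'})$, take $j=(-se_{l'},e_{l'})$. Then $-s\ell_i(p_j)=2$
and $\ell_j(p_i)=s$. So \eqref{e:succ} holds in both cases. Each site is the
successor of exactly two of the sixteen pairs $(i,s)$.

\emph{Step 2: joining a site to its successor.} Fix $(i,s)$ and let
$j=j(i,s)$. Put $h(z)=\int_0^z\sat(a/w)\,da$, so that $0\le h(z)\le|z|$, and
define
\begin{gather*}
u(x)=s\ell_i(x)+\frac\mu2\|x-p_i\|^2,\qquad
v(x)=h(\ell_j(x))+\frac\mu2\|x-p_j\|^2,\\
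D(x)=u(x)-v(x)-u(p_j).
\end{gather*}
Then $D(p_j)=0$, while \eqref{e:succ} gives $D(p_i)\ge1-9\mu$ and
$\|\nabla D\|\le3+3\mu$. Hence $D<1/4$ on $Z_j$ and $D>3/4$ on $Z_i$. Let
$\psi(z)=\max\{0,\min\{1,2z-\frac12\}\}$ and
$$B_{i,s}=(1-\psi(D))\nabla v+\psi(D)\nabla u.$$
This field equals $\nabla u$ on $Z_i$ and $\nabla v$ on $Z_j$. Its derivative
is, almost everywhere,
$$(1-\psi(D))\nabla^2v+\psi(D)\nabla^2u+\psi'(D)\,\nabla D\,\nabla D^{\top}.$$
The eigenvalues of this symmetric matrix lie between $\mu$ and
$\mu+4/w+2(3+3\mu)^2\le1/\eta$. Therefore $x\mapsto x-\eta B_{i,s}(x)$ is
$(1-\mu\eta)$-Lipschitz.

\emph{Step 3: inserting the curves.} Let
$\chi(z)=\max\{0,\min\{1,2-2|z|/r\}\}$. For every site $k$ put
$$G_k(x;\alpha,a)=\mu(x-p_k)+\alpha\big(\nu_k-a\,\chi(\ell_k(x))\,\tau_k\big).$$
For $\theta\in\Theta$ and $\gamma\in\Gamma$ define $A=A_{i,s,\theta,\gamma}$ by
$$A(x)=\begin{cases}
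G_i\big(x;\,s,\,\theta(t_i(x))\big),&x\in Z_i,\\[2pt]
G_j\Big(x;\,\sat\dfrac{\ell_j(x)-\gamma(t_j(x))}{w},\,\gamma'(t_j(x))\Big),
&x\in Z_j,\\[6pt]
B_{i,s}(x),&\text{otherwise.}
\end{cases}$$
Admissibility implies $|\theta|,|\gamma'|\le\kappa r$ and
$|\gamma|\le\kappa r^2$. In particular,
\begin{equation}\label{e:thin}
|\gamma|+w\le r/2.
\end{equation}
On the sides $|t|=r$ of the two rectangles, $\theta$, $\gamma$ and $\gamma'$
vanish. On the sides $|\ell|=r$ we have $\chi=0$ and, by \eqref{e:thin},
$\sat((\ell-\gamma)/w)=\sat(\ell/w)$. Thus $A=B_{i,s}$ on the boundaries of
$Z_i$ and $Z_j$.

On $Z_j$ put $n=\nu_j-\gamma'(t_j)\tau_j$ and
$\alpha=\sat((\ell_j-\gamma(t_j))/w)$. Let $U$ be the set where
$|\ell_j-\gamma(t_j)|<w$. Since $\chi(\ell_j)=1$ on $U$, the derivative of $A$
on $Z_j$ is, almost everywhere,
$$\Big(\mu I+\frac{\mathbf 1_U}{w}\,nn^{\top}\Big)
-\alpha\,\tau_j\,\nabla\big(\chi(\ell_j)\gamma'(t_j)\big)^{\top}.$$
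The first matrix is symmetric, with eigenvalues in $[\mu,1/\eta]$. The second
has norm at most $(2/r)\cdot2\cdot\kappa r+\kappa=\mu/2$. Likewise, on $Z_i$
the derivative of $A$ differs from $\mu I$ by at most $\mu/2$. By Lemma
\ref{l:glue}, the branch
$$f_{i,s,\theta,\gamma}(x)=P_C\big(x-\eta A_{i,s,\theta,\gamma}(x)\big)$$
is a contraction with constant $q=1-\mu\eta/2=1-w/1000$. The projection is
inactive for $x\in Z_i\cup Z_j$, since $\|A\|\le3$ there. We define
$$Tx=\{f_{i,s,\theta,\gamma}(x):i\text{ a site},\ s=\pm1,\
\theta\in\Theta,\ \gamma\in\Gamma\}.$$

\emph{Step 4: the values.} Property (a) is clear. Let $x\in Z_k$, $t=t_k(x)$
and $\ell=\ell_k(x)$. The twelve pairs $(i,s)$ with $k\notin\{i,j(i,s)\}$
contribute the points $P_C(x-\eta B_{i,s}(x))$. The two pairs with $i=k$
contribute
\begin{equation}\label{e:decoy}
x-\eta G_k(x;\pm1,a),\qquad a\in\Theta(t).
\end{equation}
Consider a branch with $j(i,s)=k$. If $|\ell-\gamma(t)|\ge w$, its value
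already occurs in \eqref{e:decoy}, because $\gamma'(t)\in\Theta(t)$. The
remaining values are
$$x-\eta G_k\big(x;(\ell-z)/w,a\big),\qquad(z,a)\in V(t,\ell).$$
This proves (b). Each point is obtained by a bounded number of arithmetic
operations and comparisons, which gives the last assertion of the lemma.

\emph{Step 5: approximate fixed points.} Let $\|x-f(x)\|\le10^{-6}w$ for a
branch $f=f_{i,s,\theta,\gamma}$, and let $j=j(i,s)$. Since $\gamma'(0)=0$, on
the segment $Z_j\cap\{t_j=0\}$ we have
$$A=\Big(\frac{\mu\ell_j}{\|\nu_j\|^2}
+\sat\frac{\ell_j-\gamma(0)}{w}\Big)\nu_j.$$
The coefficient changes sign between $\ell_j=\gamma(0)-w$ and
$\ell_j=\gamma(0)+w$. So $f$ has a fixed point $x^*$ with $t_j(x^*)=0$ and
$|\ell_j(x^*)|\le r/2$. Now
$$\|x-x^*\|\le\frac{10^{-6}w}{1-q}=\frac r{10}.$$
Hence $x\in Z_j$, $|t_j(x)|\le r/10$ and
$\|A(x)\|=\|x-f(x)\|/\eta\le5\cdot10^{-6}$. On $Z_j\setminus U$, however,
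$\|A\|\ge1-\sqrt2\,\mu r$. Thus $x\in U$, which proves (c).
\end{proof}

\begin{thm}\label{t:plane}
There are $c,\eps_0>0$ with the following property. Let $0<\eps\le\eps_0$ and
let $C=[-3,3]^2$ carry the Euclidean norm. Suppose that a randomized method
with $Q$ evaluations finds, with probability at least $1/2$, an $\eps$-fixed
point of every $(1-\eps)$-contraction $T:C\to K(C)$ whose values have at most
$19$ points. Then $Q\ge c\,\eps^{-1/2}$.
\end{thm}
\begin{proof}
Put $w=10^6\eps$. Let $m$ be the largest integer for which $\rho=r2^{-m-3}$
satisfies $\rho^2\ge16w/\kappa$. For small $\eps$, the number $N=2^m-1$ is of
order $\eps^{-1/2}$. Take $b=3$ and $d_k=3^{\ord k}$. Since
$$\sum_{k=1}^N\sqrt{d_k}=\sum_{a=0}^{m-1}2^{m-1-a}\,3^{a/2}\le2^{m+2},$$
adjacent intervals $I_k$ of lengths $\rho\sqrt{d_k}$ fit into $[-r,-r/2]$.
Define $\gamma_\xi$ by \eqref{e:curve}. Almost everywhere on $I_k$,
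$$|\gamma_\xi''|\le2w\cdot2d_k\cdot\frac{4}{\rho^2d_k}\le\kappa.$$
Let $\theta=\gamma_{(1,\dots,1)}'$ and $\Theta=\{0,\theta,2\theta\}$. On
$\pm I_k$ we have $\gamma_\xi'=\xi_k\theta$, so $(\{\gamma_\xi\},\Theta)$ is
admissible. Lemma \ref{l:main} gives a $(1-1000\eps)$-contraction $T_\xi$
whose values have at most $12+6+1=19$ points.

The set $\Theta$ does not depend on $\xi$. By Lemma \ref{l:main}(a),(b) and
Lemma \ref{l:sim}, an evaluation of $T_\xi$ can be simulated by three guesses.
By Lemma \ref{l:main}(c), three more guesses turn an $\eps$-fixed point into a
win. Lemma \ref{l:game}(ii), with $\Sigma\le3$, now gives $N\le60(Q+1)$.
\end{proof}

We turn to mappings whose description is available to the algorithm. An
instance of \textsc{Planar Nadler} consists of rational numbers $q\in[0,1)$,
$\eps>0$ and $\delta=2^{-n}\le(1-q)\eps/4$, with $n\in\mathbb N$, all written
in binary, and a Boolean circuit. For each $x$ in the grid
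$C_\delta=C\cap\delta\mathbb Z^2$, the circuit lists $18$ rational points of
$C$, possibly with repetitions, and these form the set $Tx$. A solution is
either an $\eps$-fixed point in $C_\delta$, or a pair $x,x'\in C_\delta$ with
$H(Tx,Tx')>q\|x-x'\|$.

\begin{thm}\label{t:pls}
\textsc{Planar Nadler} is PLS-complete. It remains PLS-hard for instances
which are restrictions of $q$-contractions $T:C\to K(C)$.
\end{thm}
\begin{proof}
Write $d(x)=\dist(x,Tx)$. Given $x\in C_\delta$, choose $y\in P_Tx$ and a
nearest grid point $x'$ to $y$. If neither $x$ nor the pair $x,x'$ is a
solution, then
$$d(x')\le\delta+q(d(x)+\delta)\le d(x)-(1-q)\eps+2\delta\le d(x)-2\delta.$$
The neighbor $x'$ and the integer cost $\lfloor d(x)/\delta\rfloor$ are
computable in polynomial time, and every local minimum yields a solution. So
the problem is in PLS.

Now let $M$ be as in Lemma \ref{l:iter} and put $N=2^m$. Call $a$
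\emph{active} if $M(a)>a$, and \emph{terminal} if $a$ is active but $M(a)$ is
not. If $a$ is terminal, then $a$ or $M(a)$ solves the given instance. For
active $a$, put $M^*(a)=a$ if $a$ is terminal, and $M^*(a)=M(a)$ otherwise.

Divide $[-r,-r/2]$ into $2N$ intervals of length $L=r/(4N)$, named from left
to right
$$I_N,\dots,I_1,\ J_1,\dots,J_N,$$
and put $w=\kappa L^2/(8N)$. By \emph{level} $k$ we mean the height $2wk$. For
each active $a$ we define an even function $\gamma_a$, proceeding from left to
right on $(-\infty,0]$. It starts at level $0$ and equals $2wa\beta_{I_a}$ on
$I_a$. If it enters an interval $J_k$ at level $k$, it equals
$$2w\big(k+(M^*(k)-k)\beta_{J_k}\big)$$
on $J_k$. Elsewhere it keeps its level. Let $\Gamma$ be the set of these
functions. Their restrictions are as follows.
\begin{itemize}
\item On $I_k$: the constant levels $a>k$ with $a$ active; the constant level
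$0$ if $k>1$; and the passage from $0$ to $k$ if $k$ is active.
\item On $J_k$: the constant levels $a>k$ with $a$ active; the constant levels
$a<k$ with $a$ terminal; and the passage from $k$ to $M^*(k)$ if $k$ is
active.
\item On $[-r/2,0]$: the constant terminal levels.
\end{itemize}
The first item uses the fact that $1$ is active. The other two follow by
induction on $k$: the levels occupied at the start of $J_k$ are exactly the
active $a\ge k$ and the terminal $a<k$.

On each of the $2N$ intervals, let $\theta$ be the derivative of the passage
there, or $0$ if there is none. Extend $\theta$ by zero to the rest of
$(-\infty,0]$, and then to an odd function. All second derivatives are bounded
by $2wN\cdot4/L^2=\kappa$, so $(\Gamma,\{0,\theta\})$ is admissible. Let $T$
be given by Lemma \ref{l:main}.

At most one level lies at distance less than $w$ from a given $\ell$. By the
list above, $|V(t,\ell)|\le2$, and both $V(t,\ell)$ and $\theta(t)$ can be
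computed in polynomial time with a bounded number of calls to $M$. Thus $Tx$
has at most $12+4+2=18$ points and is computable in polynomial time. Take
$q=1-w/1000$, $\eps=10^{-6}w$ and the largest permitted $\delta$. These numbers
have $O(m)$ bits, so the instance can be constructed in polynomial time.

Since $T$ is a $q$-contraction, every solution is an $\eps$-fixed point $x$.
By Lemma \ref{l:main}(c), $x$ lies in some $Z_j$ and $|\ell_j(x)-2wa|<w$ for a
terminal $a$. Rounding $\ell_j(x)/(2w)$ recovers $a$.
\end{proof}

In the maximum norm the hidden curve needs no bound on its curvature. This
gives a sharp result.

\begin{thm}\label{t:max}
Let $C=[-3,3]^3$ carry the maximum norm. As $\eps\to0$, the least number of
evaluations with which a deterministic method finds an $\eps$-fixed point of
every nonexpansive $T:C\to K(C)$ is $\Theta(1/\eps)$. A randomized method
which succeeds with probability at least $1/2$ needs
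$\Omega\big(\eps^{-1}\log^{-2}(1/\eps)\big)$ evaluations. Both lower bounds
hold for $(1-\eps)$-contractions whose values have at most $24$ points.
\end{thm}
\begin{proof}
The upper bound is Lemma \ref{l:hal}. For the lower bounds, put
$w=10^6\eps\le10^{-3}$ and $q=1-w/2$, and index the coordinates modulo $3$.

A site of type $l$ is now a point $p$ with $p_l=0$, $|p_{l+1}|=1$ and
$|p_{l+2}|=2$. There are twelve sites, and the cubes $Z_p=p+[-r,r]^3$ are
disjoint. For $p$ of type $l$ put
$$g_p(x;\alpha)=p+q(x-p)-w\alpha e_l,\qquad t_p(x)=\max_{k\ne l}|x_k-p_k|.$$
The successor of $(p,s)$, where $s=\pm1$, is the site $p'$ of type $l'=l+1$
given by
$$p'_l=-2s,\qquad p'_{l+1}=0,\qquad p'_{l+2}=p_{l+2}/2.$$
The $l$-th coordinate of $p-p'$ is $2s$, and the other two are $\pm1$.

Let $\gamma:[0,r]\to\R$ be $\frac12$-Lipschitz with $\gamma(r)=0$, so that
$|\gamma|\le r/2$. Define
\begin{equation}\label{e:max}
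f_{p,s}(x)=\begin{cases}
g_p(x;s),&x\in Z_p,\\[2pt]
g_{p'}\Big(x;\sat\dfrac{qx_{l'}-\gamma(t_{p'}(x))}{w}\Big),&x\in Z_{p'}.
\end{cases}
\end{equation}
On $Z_{p'}$, the $l'$-th coordinate is the median of $qx_{l'}-w$,
$\gamma(t_{p'}(x))$ and $qx_{l'}+w$. Hence \eqref{e:max} is $q$-Lipschitz on
each of the two cubes. For $x\in Z_p$, $x'\in Z_{p'}$ and $|\alpha|\le1$,
$$g_p(x;s)-g_{p'}(x';\alpha)=q(x-x')+\frac w2(p-p')-wse_l+w\alpha e_{l'}.$$
The $l$-th coordinate of this vector is $q(x_l-x_l')$. The other two have
modulus at most
$$1+2r+3w/2\le q(2-2r)\le q\|x-x'\|_\infty.$$
So \eqref{e:max} is $q$-Lipschitz on $Z_p\cup Z_{p'}$, and its values lie in
$C$.

For $\gamma=0$, extend it to $\R^3$ by Lemma \ref{l:mcs} and truncate the
coordinates to $[-3,3]$. For general $\gamma$, use this same extension outside
$Z_{p'}$, and use \eqref{e:max} on $Z_{p'}$. The two agree on the boundary of
$Z_{p'}$, where either $t_{p'}(x)=r$ or $|qx_{l'}|=qr\ge r/2+w$. By Lemma
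\ref{l:glue} we obtain $24$ $q$-contractions $f_{p,s}:C\to C$. Let $Tx$ be the
set of their values at $x$.

Outside the cubes, $Tx$ does not depend on $\gamma$. Let $x\in Z_{p'}$ and
$|qx_{l'}-\gamma(t_{p'}(x))|\ge w$. Then every branch with successor $p'$
takes one of the values $f_{p',\pm1}(x)$. So $Tx$ is the set of values of the
other branches, and these do not depend on $\gamma$.

The fixed point of $f_{p,s}$ is $p'+\gamma(0)e_{l'}$. If
$\|x-f_{p,s}(x)\|_\infty\le\eps$, then $x$ lies within
$\eps/(1-q)=2\cdot10^{-6}$ of it. Thus $x\in Z_{p'}$ and $t_{p'}(x)<r/2$. The
$l'$-th coordinate of $x-f_{p,s}(x)$ is $wx_{l'}/2+w\alpha$, where $\alpha$ is
the value of $\sat$ in \eqref{e:max}. Hence $|\alpha|<1$, that is,
$|qx_{l'}-\gamma(t_{p'}(x))|<w$.

Now take $b=2$ and $\gamma=\gamma_\xi$, with intervals $I_k$ of lengths
$8wd_k$. Then $|\gamma_\xi'|\le1/2$, and the intervals fit provided that
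$\sum d_k\le r/(16w)$. By the last two paragraphs and Lemma \ref{l:sim}, a
method with $Q$ evaluations gives a strategy with at most $2(Q+1)$ guesses
which wins whenever the method succeeds.

In the deterministic case, take $d_k=1$ and $N=\lfloor r/(16w)\rfloor$. Lemma
\ref{l:game}(i) gives $2(Q+1)\ge N$. In the randomized case, take
$d_k=2^{\ord k}$ and $N=2^m-1$, where $m$ is the largest integer with
$\sum d_k=m2^{m-1}\le r/(16w)$. Lemma \ref{l:game}(ii) gives
$2(Q+1)\ge(2^m-1)/(8+4m)$.
\end{proof}

\noindent{\bf Remark}: The mappings in Theorems \ref{t:plane} and \ref{t:max}
consist of $48$ and $24$ single-valued contractions, respectively. If the
points of $Tx$ were labelled by their branches, $O(\log(1/\eps))$ evaluations
would suffice, by \cite{hks,cly}. The whole difficulty is caused by forgetting
the labels.

\section{Some Applications to Hilbert Spaces}

Theorem \ref{t:plane} excludes a uniform linear rate of convergence on every
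domain of dimension at least two.

\begin{thm}\label{t:hilbert}
Let $C$ be a bounded closed convex subset of a real Hilbert space, not
contained in a line. There is $c>0$ such that, for every $n\ge1$ and every
deterministic method with $n$ evaluations, some contraction $T:C\to K(C)$ with
values of at most $19$ points makes the output $x$ satisfy
$\dist(x,Tx)>c/n^2$.
\end{thm}
\begin{proof}
The set $C$ contains a square $C'$. After a similarity, which only affects
$c$, we may assume that $C'=[-3,3]^2$. If $T':C'\to K(C')$ is a
$q$-contraction, so is $T=T'\circ P_{C'}$. An evaluation of $T$ costs one
evaluation of $T'$, and
$$\dist(P_{C'}x,T'P_{C'}x)\le\dist(x,Tx).$$
Apply Theorem \ref{t:plane} with $\eps$ a sufficiently small multiple of
$n^{-2}$.
\end{proof}

The restriction on $C$ is necessary. On an interval, $x\mapsto\max Tx$ is a
nonexpansive selection, and bisection applies. We next record what the
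hypothesis of Theorem \ref{t:esl} provides. The argument is the classical one
for central cuts; compare \cite{stw,hks}.

\begin{thm}\label{t:cut}
Let $C$ be a convex body of diameter $\Delta$ in Euclidean $\R^d$, and let
$T:C\to K(C)$. Suppose that $P_T$ is quasi-nonexpansive, or that $T$ is
quasi-nonexpansive and satisfies the endpoint condition. Put $C_0=C$ and
$$\begin{cases}
x_n=\text{the centroid of }C_n,\qquad y_n\in P_Tx_n,\\
C_{n+1}=\{z\in C_n:\langle z-x_n,y_n-x_n\rangle\ge0\}.
\end{cases}$$
For $0<\eps\le\Delta$, some $x_n$ with $n=O(d\log(2\Delta/\eps))$ is an
$\eps$-fixed point.
\end{thm}
\begin{proof}
Let $p\in F(T)$. Either hypothesis gives $\|y_n-p\|\le\|x_n-p\|$, that is,
$\langle p-x_n,y_n-x_n\rangle\ge\frac12\|y_n-x_n\|^2$. If none of
$x_0,\dots,x_{n-1}$ is an $\eps$-fixed point, it follows that $C_n$ contains
$p+\frac{\eps}{2\Delta}(C-p)$. Lemma \ref{l:gru} then gives
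$(\eps/(2\Delta))^d\le(1-1/e)^n$.
\end{proof}

In the plane, convexity of the values can replace these hypotheses. The proof
combines a standard planar selection with nested bisection, which was used for
single-valued contractions in \cite{fgms}.

\begin{thm}\label{t:convex}
Let $C=[-3,3]^2$ carry the Euclidean norm, and let $T:C\to K(C)$ be
nonexpansive with convex values. For $0<\eps<1/2$, an $\eps$-fixed point can
be found with $O(\log^2(1/\eps))$ evaluations.
\end{thm}
\begin{proof}
Let $f(x)$ be the center of the smallest axis-parallel rectangle containing
$Tx$. Both coordinates $f_1,f_2$ are $1$-Lipschitz. We check that
$f(x)\in Tx$. This is clear if the rectangle is degenerate. Otherwise
normalize it to $[-1,1]^2$. If $0\notin Tx$, some linear form $a_1z_1+a_2z_2$
is positive on $Tx$, and we may assume that $|a_1|\ge|a_2|$. But $Tx$ meets
the side $z_1=-\operatorname{sign}a_1$, where the form is nonpositive.

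Put $\delta=\eps/10$. For $u\in[-3,3]$, the function
$v\mapsto v-(1-\delta)f_2(u,v)$ changes sign on $[-3,3]$ and has slope at
least $\delta$. Its zero $\zeta(u)$ is therefore unique and
$1/\delta$-Lipschitz in $u$. The function $\varphi(u)=u-f_1(u,\zeta(u))$ is
$3/\delta$-Lipschitz, and $\varphi(-3)\le0\le\varphi(3)$.

Bisection determines $\zeta(u)$, and hence $\varphi(u)$, to within $\delta$
with $O(\log(1/\delta))$ evaluations. An outer bisection then finds $a<b$ with
$\varphi(a)\le\delta$, $\varphi(b)\ge-\delta$ and $b-a\le\delta^2/3$. Thus
$|\varphi(a)|\le2\delta$. If $x=(a,v)$ and $|v-\zeta(a)|\le\delta$, the
coordinates of $x-f(x)$ have moduli at most $3\delta$ and $5\delta$. So $x$ is
an $\eps$-fixed point.
\end{proof}

\noindent{\bf Remark}: Two questions are not settled here. In the Euclidean
plane, Theorem \ref{t:plane} and Lemma \ref{l:hal} place the complexity
between the orders $\eps^{-1/2}$ and $\eps^{-1}$, and we do not know the exact
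exponent. We also do not know whether a polylogarithmic bound for convex values
holds in every fixed dimension.

\end{document}
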